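# The Memory Cost of Relative Entropy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulating $n$ uses of a memoryless channel exactly costs $nI+O(1)$ nats if the channel is singular and about $nI+\frac12\ln n$ nats if it is not, where $I$ is the mutual information. These results place no limit on how much the decoder remembers.

We determine the cost when the decoder has only $N$ states, assuming iid inputs, free common randomness and ideal codelengths. For every non-singular channel whose log-density ratio has finite moments of all orders, the least redundancy is

$$(1+o(1))\Big(\tfrac12\ln n+c_*\,\frac{Vn}{\ln^2N}\Big)$$

as $n,N\to\infty$ at any relative speed. Here $V$ is the mean conditional variance of the log-density ratio given the output, and $c_*$ is the rate needed to quantise Brownian motion to within a tube of unit width.

Singular channels need exponentially fewer states. For each one with finite $I$, and all $N\ge3$, the redundancy is at most $2+4n/\sqrt{N-2}$. The exponent $1/2$ is optimal for a bound covering all singular channels.

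## I. Introduction

Let $X,Y\sim P_{X,Y}$ have mutual information $I<\infty$. In relative entropy coding, or exact channel simulation, a sender observes iid inputs $X^n$ and shares randomness $Z$, independent of $X^n$, with a receiver. The sender transmits a message from which the receiver computes $Y^n$, and we require $(X^n,Y^n)\sim P_{X,Y}^{\otimes n}$. The expected message length is at least $nI$, and the excess is called the *redundancy*.

Harsha et al. [1] and Li and El Gamal [2] showed that redundancy $O(\ln n)$ is always possible. Sriramu and Wagner [3] and Flamich, Sriramu and Wagner [4] found the coefficient of $\ln n$: under regularity conditions, it is $0$ for *singular* channels and $\frac12$ for all others. The code in [3] is organised around a quantised version of the log-density ratio. Flamich and Hill [5] proposed a bits-back code built on the observation that, for a singular channel, the receiver can recompute this quantity from the output. It has since been shown that one nat of redundancy suffices for singular channels [6], [7], [8].

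This leaves three questions.

1. The codes above select one entry of an exponentially large codebook, so every output symbol depends on the whole message. What is the best redundancy if the decoder has bounded memory?
2. Singularity saves only $\frac12\ln n$ nats out of $nI$. Does it also make a channel easier to simulate?
3. What role does the quantisation of the log-density ratio play, and can it be avoided? This question closes [5].

We answer them for finite-state decoders. Let $\Delta(n,N)$ be the least redundancy of an $N$-state code, with common randomness free and codelengths ideal (Definition 2). Let $V$ be the mean conditional variance of the log-density ratio given $Y$, which vanishes exactly for singular channels. If $V>0$ and the log-density ratio has all moments, we prove that

$$\Delta(n,N)=(1+o(1))\Big(\tfrac12\ln n+c_*\frac{Vn}{\ln^2N}\Big)\qquad\text{as }\min(n,N)\to\infty.\tag{1}$$

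The lower bound holds for all $N$-state codes, however structured. For every singular channel with $I<\infty$, we prove that

$$\Delta(n,N)\le2+\frac{4n}{\sqrt{N-2}}\qquad(N\ge3).\tag{2}$$

We also give, for each $N$, a singular channel with $\Delta(n,N)\ge n/(13\sqrt N)$.

Thus a redundancy of $\varepsilon$ per symbol takes $O(\varepsilon^{-2})$ states for a singular channel. For a non-singular channel satisfying the moment condition, it takes $\exp\big((1+o(1))\sqrt{c_*V/\varepsilon}\big)$ states.

The proof of (1) answers the third question. After centring, the log-density ratio of the first $t$ symbols is a random walk in $t$. Any efficient code reveals the endpoint of this walk, which costs $\frac12\ln n$. An efficient $N$-state code must also reveal its *trajectory*, to within a tube of width about $\ln N$. Conversely, a quantiser for the trajectory yields a code whose redundancy is essentially the entropy of the quantiser. For this reason $c_*=4\kappa^2$, where $\kappa$ is Dereich and Scheutzow's constant for quantising Brownian motion in the supremum norm [9].

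Trellis codes for lossy compression go back to Viterbi and Omura [10], and Mao, Gray and Linder [11] relate them to the simulation of sources. Relative entropy coding has been implemented with beam search [12] and with polar codes [13]. We know of no published result on the optimal trade-off between decoder memory and redundancy for exact simulation.

Corrections of order $1/\ln^2N$ are familiar from branching random walks with $N$ survivors [14], [15]. There the constant is $\pi^2/2$, the cost of keeping a walk in one fixed strip. An exact code may not alter the law of the walk, and we show that $c_*>\pi^2/2$.

### A. Notation

Information is measured in nats, and alphabets are Polish spaces. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. The oscillation of a function or sequence is $\operatorname{osc}f=\sup f-\inf f$. Throughout, $L=\ln N$.

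## II. Background

We need four ingredients: the log-density walk, finite-state codes, some facts about Poisson processes, and the quantisation of Brownian motion.

### A. Singular Channels and the Log-Density Walk

Let $r=dP_{X,Y}/d(P_X\otimes P_Y)$, in a version with $\int r(x,y)\,P_X(dx)\le1$ for every $y$. Put

$$\imath=\ln r(X,Y),\qquad g(y)=\exp\mathbb E[\imath\mid Y=y],\qquad \xi=\imath-\ln g(Y),\qquad V=\mathbb E\,\xi^2.$$

For iid pairs $(X_t,Y_t)$, write $\imath^{(n)}=\imath_1+\dots+\imath_n$. The *log-density walk* is $S_t=\xi_1+\dots+\xi_t$, with $S_0=0$.

**Definition 1** (Singular channel [3]). The channel is *singular* if $r(X,Y)$ is almost surely a function of $Y$.

That function must be $g$, so singularity is equivalent to $V=0$. We call the channel *regular non-singular* if $V>0$ and $\mathbb E|\imath|^a<\infty$ for all $a>0$.

Every non-singular channel on finite alphabets is regular. So is every jointly Gaussian pair of scalars with $0<I<\infty$, for which $V=(1-e^{-4I})/2$.

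### B. Finite-State Stochastic Codes

An *$N$-state trellis* has layers $0,\dots,n$. Layer $0$ is a single root, and every layer has at most $N$ states. Countably many edges run from each layer to the next, and parallel edges are allowed. An edge $e$ has a label $y(e)\in\mathcal Y$ and a weight $q(e)>0$. The weight of a path is the product of its edge weights.

**Definition 2** ($N$-state code). The common randomness $Z$, independent of $X^n$, determines an $N$-state trellis in which the weights leaving each state sum to at most $1$. Using $X^n$, $Z$ and private randomness, the encoder selects a path $M=(M_1,\dots,M_n)$ from the root. Its labels $Y^n$ must satisfy $(X^n,Y^n)\sim P_{X,Y}^{\otimes n}$. The redundancy is $\mathbb E[-\ln q(M)]-nI$, and $\Delta(n,N)$ is its infimum over all such codes.

This covers every decoder that reads a bit stream once and keeps at most $\log_2N$ bits between consecutive outputs. Its edges are the strings $s$ that it may read between two outputs, with weight $2^{-|s|}$. Our lower bounds therefore apply to such decoders directly. In the upper bounds, an ideal stream code is assumed to spend $-\ln q(e)$ on the edge $e$, and its register is not counted as part of the state.

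Independent codes can be concatenated by merging the last layer of one into the root of the next. Hence $\Delta(n,N)$ is subadditive in $n$.

In constructions we need not normalise the weights.

**Lemma 1.** Drop the condition on the weights leaving each state, and let $\mathcal W$ be the total weight of all paths from the root to layer $n$. If $\mathbb E\mathcal W<\infty$, the weights can be changed to satisfy Definition 2, with expected length at most $\mathbb E[-\ln q(M)]+\ln\mathbb E\mathcal W$.

*Proof.* Delete the edges that lie on no complete path. Let $h(s)$ be the total weight of the paths from $s$ to layer $n$. Give an edge $e$ from $s$ to $s'$ the new weight $q(e)h(s')/h(s)$. These weights sum to $1$ at each state, and $M$ now has weight $q(M)/\mathcal W$. Apply Jensen's inequality. ∎

### C. Poisson Processes and Exponential Races

We use three standard facts.

1. *Mecke's formula* [16]. The expected sum of a non-negative function over tuples of distinct points of a Poisson process is its integral against the product of the intensities.
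2. *Exponential races.* Let $\tau_v$ be independent standard exponentials and let $F=\sum_vF_v\in(0,\infty)$, with $F_v\ge0$. The minimiser of $\tau_v/F_v$ equals $v$ with probability $F_v/F$. The minimum is independent of the minimiser and has mean $1/F$.
3. *The Poisson functional representation* (PFR) [2]. From iid proposals with law $P$, one can select an index $J$ whose proposal has any prescribed law $Q\ll P$, with $\mathbb E\ln J\le D(Q\|P)+2$.

### D. Quantising Brownian Motion

A *unit tube* is the set of paths on $[0,T]$ within supremum distance $\frac12$ of a given càdlàg function. The following is Proposition 4.4 of [9] (arXiv numbering), rescaled from $[0,1]$ to $[0,T]$.

**Lemma 2** (Dereich and Scheutzow). Let $B$ be a standard Brownian motion on $[0,T]$. There is a constant $c_*=4\kappa^2\in[\pi^2/2,4\pi^2]$ with the following properties as $T\to\infty$.

(a) For each $a\ge1$, there are a countably valued function $\hat B$ of $B$ and a probability mass function $p$ such that $\sup|B-\hat B|\le\frac12$ almost surely, and $\ell=-\ln p(\hat B)$ satisfies $(\mathbb E\ell^a)^{1/a}=(c_*+o(1))T$.

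(b) For each $c<c_*$, the largest probability that $B$ lies in a union of at most $e^{cT}$ fixed unit tubes tends to $0$.

Appendix B shows that $c_*>\pi^2/2$. The next lemma, proved in Appendix A, transfers Lemma 2 to the log-density walk.

**Lemma 3.** For a regular non-singular channel, $(X^n,Y^n)$ can be coupled with a standard Brownian motion $B$ that is independent of $Y^n$, so that the event

$$\mathcal E_n=\big\{|S_t-B_{Vu}|\le n^{1/3}\text{ for all }t\in\{0,\dots,n\},\ u\in[0,n]\text{ with }|u-t|\le1\big\}$$

fails with probability $O(n^{-a})$ for every $a$.

## III. Tube Coding

We now turn a quantiser of the log-density walk into a finite-state code.

The idea is to build one random trellis for each value of the quantiser. Its branching follows the quantised trajectory, which keeps the number of useful partial paths large but well below the number of states. A likelihood encoder [17] then produces almost the right law, and a rarely used fallback makes it exact, as in [18]. An exponential race among the final states recovers the rate spent on surplus paths. The coding weights for this race are adapted from [7], [8].

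Fix $n\ge2$ and $w\ge1$. A *$w$-quantiser* is a random variable $\Gamma$, jointly distributed with $(X^n,Y^n)$, taking values in a finite set $\mathcal G\subset\mathbb R^n$ or the value $\bot$. We require that $\mathbb P(\Gamma=\bot)\le n^{-4}$ and that, whenever $\Gamma\ne\bot$,

$$0\le\Gamma_t-S_t\le w\quad(1\le t\le n),\qquad\Gamma_n-S_n\le1.\tag{3}$$

Let $\pi(\gamma)=\mathbb P(\Gamma=\gamma)$, which we may assume positive. Let $\phi_\gamma(x,y)=\mathbb P(\Gamma=\gamma\mid X^n=x,Y^n=y)$, in a version that vanishes when (3) fails. Put

$$\theta=n^{-10},\qquad K=\lceil n^{12}e^w\rceil.$$

**The trellis.** For each $\gamma\in\mathcal G$, attach to the root an independent sub-trellis with $K$ states per layer. Let $b_0=1$ and $b_t=e^{\gamma_t}/\theta$ for $t\ge1$. Between each state of layer $t-1$ and each state of layer $t$, the edge labels form an independent Poisson process. Its intensity, and the weight of an edge labelled $y$, are

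$$\frac{b_t}{Kb_{t-1}}\,g(y)\,P_Y(dy)\qquad\text{and}\qquad q=\frac{b_{t-1}}{b_t\,g(y)}.$$

Each final state $v$ also receives an independent standard exponential $\tau_v$.

Fix an input $x$. For a path $e$ with labels $y$ in sub-trellis $\gamma$, define

$$\lambda_t(e)=\prod_{i\le t}q(e_i)\,r(x_i,y_i),\qquad f(e)=\lambda_n(e)\,\phi_\gamma(x,y).$$

For $t\ge1$ we have $\lambda_t=\theta e^{S_t-\gamma_t}$. So, by (3), $f(e)>0$ implies

$$\theta e^{-w}\le\lambda_t(e)\le\theta\quad(1\le t\le n),\qquad\ln\lambda_n(e)\ge\ln\theta-1.\tag{4}$$

Let $F_v$ be the sum of $f$ over paths ending at $v$, and let $F=\sum_vF_v$ over all sub-trellises. By Mecke's formula, for $h\ge0$ and almost every $x$,

$$\mathbb E\sum_ef(e)\,h(y(e),\gamma(e))=\mathbb E\big[h(Y^n,\Gamma)\,\mathbf 1\{\Gamma\ne\bot\}\mid X^n=x\big].\tag{5}$$

**The encoder** proceeds as follows.

1. If $F<\frac12$, it declares failure. Otherwise, it declares failure with probability $(1-F)_+$.
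2. On success, it finds $v^*=\arg\min_v\tau_v/F_v$. It selects a path $e$ ending at $v^*$ with probability $f(e)/F_{v^*}$.
3. On failure, it uses the fallback below.

Averaged over the $\tau_v$, steps 1 and 2 select $e$ with probability at most $f(e)$. Let $\nu_x$ be the sub-probability law of their output given $X^n=x$, averaged over all randomness. By (5), $\nu_x\le P_{Y^n\mid X^n=x}$. Let $p(x)$ be the probability of failure given $x$, and when it is positive put

$$Q_x=\big(P_{Y^n\mid X^n=x}-\nu_x\big)/p(x).$$

**The fallback** runs the PFR for $Q_x$ with fresh shared proposals from $P_Y^{\otimes n}$ and obtains an index $J$. The decoder cannot store $J$, so we send it again with every symbol. Formally, we attach one more sub-trellis with a single state per layer. Its $j$th edge at time $t$ has weight $1/(2j^2)$ and is labelled by the $t$th letter of the $j$th proposal.

The output law is $\nu_x+p(x)Q_x=P_{Y^n\mid X^n=x}$, so the code is exact.

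### A. Rate Analysis of Tube Coding

**Theorem 4** (Finite-length rate of tube coding). Suppose $\mathbb E\,\imath^2<\infty$. If $\Gamma$ is a $w$-quantiser and $N\ge|\mathcal G|\lceil n^{12}e^w\rceil+1$, then

$$\Delta(n,N)\le H(\Gamma)+C,$$

where $C$ depends only on $\mathbb E\,\imath^2$.

*Proof.* We bound two second moments and then add up the costs.

**Second moments.** We claim that, for almost every $x$,

$$\operatorname{Var}F\le2n^{-8},\qquad\mathbb E\sum_vF_v^2\le3\theta.\tag{6}$$

Both concern sums of $f(e)f(e')$ over pairs of paths. Classify the pairs by the set of times at which they share an edge. Fix $e$ with $f(e)>0$, bound $f(e')$ by $\lambda_n(e')$, and integrate out the unshared edges of $e'$ by Mecke's formula. The result is a product over maximal runs of times.

- An unshared run contributes $1/K$ if both its end states are prescribed. It contributes $1$ if its last state is free.
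- A shared run $(i,j]$ contributes $\lambda_j(e)/\lambda_i(e)$. By (4), this is at most $\theta$ if $i=0$ and at most $e^w$ otherwise.

A shared run with $i>0$ follows an unshared run with prescribed ends. Together they contribute at most $e^w/K\le\theta/n^2$. There are at most $n^2$ choices for each run.

In $\mathbb EF^2$, the pairs sharing no edge contribute exactly $(\mathbb EF)^2$. Summing over the number $k$ of shared runs, the remaining pairs contribute at most

$$\mathbb EF\sum_{k\ge1}(n^2\theta)^k\le2n^{-8}.$$

In $\mathbb E\sum_vF_v^2$, the pairs with $e'=e$ contribute at most $\theta$. Every other pair has $k\ge1$ unshared runs, all with prescribed ends. Each of these, together with the shared run after it if there is one, contributes at most $\theta/n^2$. These pairs therefore contribute at most $\sum_{k\ge1}\theta^k\le2\theta$. This proves (6).

**Probability of failure.** Given the trellis, failure has probability at most $2(1-F)_+$. By (5) and (6), its overall probability is

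$$\bar p\le2\big(\mathbb P(\Gamma=\bot)+\sqrt2\,n^{-4}\big)\le5n^{-4}.$$

Since the code is exact, Cauchy–Schwarz gives

$$\mathbb E\big[|\imath^{(n)}|\,;\text{failure}\big]\le n\sqrt{\bar p\,\mathbb E\,\imath^2}=O(1/n).\tag{7}$$

**Coding weights.** Multiply the weights of the first edges of sub-trellis $\gamma$ by $\pi(\gamma)$. Multiply the weights of the edges entering its final state $v$ by $\theta^{-1}e^{-\tau_v/\theta}$, which has mean below $1$. Including the fallback, $\mathbb E\mathcal W\le2$. So normalising by Lemma 1 costs at most $\ln2$.

**Rate on success.** By (4), the original weights satisfy $-\ln q(e)\le\imath^{(n)}-\ln\theta+1$. With the modified weights, the selected path therefore costs at most

$$\imath^{(n)}-\ln\pi(\gamma)+1+\tau_{v^*}/\theta.$$

On the event of success, the first term contributes $nI+O(1/n)$ by (7). The second contributes at most $H(\Gamma)$ by (5). For the last, the exponential race and (6) give

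$$\mathbb E[\tau_{v^*};\text{success}]\le\mathbb E\Big[\mathbf 1\{F\ge\tfrac12\}\sum_vF_v^2/F\Big]\le6\theta.$$

**Rate on failure.** The fallback costs $n(\ln2+2\ln J)$. We have $dQ_x/dP_Y^{\otimes n}\le e^{\imath^{(n)}}/p(x)$, and $u\ln(1/u)\le\sqrt u$ on $[0,1]$. So the PFR bound shows that the fallback contributes at most

$$n\Big(5\bar p+2\,\mathbb E\big[|\imath^{(n)}|\,;\text{failure}\big]+2\sqrt{\bar p}\Big)=O(1).$$

Adding the contributions proves the theorem. ∎

We now apply Theorem 4 to the optimal Brownian quantiser.

**Corollary 5.** For a regular non-singular channel, $\Delta(n,N)$ is at most the right-hand side of (1).

*Proof.* First suppose $n\le2L^{5/2}$. Fix $\epsilon\in(0,1)$ and put

$$w=\min\big\{(1-\epsilon)L,\ \sqrt n\,(\ln n)^{-1/4}\big\},\qquad T=Vn/w^2.$$

Then $T\to\infty$ and $T=O(n^{1/5})$. Take $B$ from Lemma 3. Apply Lemma 2(a), with $a=45$, to the Brownian motion $s\mapsto B_{w^2s}/w$ on $[0,T]$.

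Set $\Gamma=\bot$ if $\mathcal E_n$ fails or $\ell>n^{1/3}$. By Lemma 3 and Markov's inequality, this has probability $O(n^{-6})$. Otherwise, set

$$\Gamma_t=w\hat B_{Vt/w^2}+w/2+n^{1/3}\quad(t<n),\qquad\Gamma_n=\lceil S_n\rceil.$$

For large $n$, this is a $w'$-quantiser with $w'=w+2n^{1/3}$. Given $\hat B$, it takes at most $w'+3$ values. At most $e^{n^{1/3}}$ values of $\hat B$ have $\ell\le n^{1/3}$. So the logarithm of the number of states required by Theorem 4 is at most $w+3n^{1/3}+O(\ln n)$. This is eventually below $L$, because $n^{1/3}=O(L^{5/6})$. Hence

$$\Delta(n,N)\le\mathbb E\ell+\ln(w'+3)+C\le(c_*+o(1))\,T+\tfrac12\ln n+O(1).$$

Finally, $T\le Vn/((1-\epsilon)L)^2+V\sqrt{\ln n}$, and $\epsilon$ is arbitrary.

If $n>2L^{5/2}$, concatenate codes with lengths between $\lfloor L^{5/2}\rfloor$ and $2\lfloor L^{5/2}\rfloor$. At these lengths, the logarithmic term is negligible compared with the other. ∎

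## IV. Every Finite-State Code Quantises the Walk

We first bound the information needed to locate the walk in a tube.

**Lemma 6.** Let the channel be regular non-singular. Let $m,w\to\infty$ with $m/w^2\to\infty$ and $m^{1/3}=o(w)$. Suppose that $\Omega$ is jointly distributed with $(X^m,Y^m)\sim P_{X,Y}^{\otimes m}$ and determines a sequence $\Gamma_0,\dots,\Gamma_m$ with $\mathbb P(\operatorname{osc}(S-\Gamma)\le w)\to1$. Then

$$I(X^m;\Omega\mid Y^m)\ge(c_*-o(1))\,Vm/w^2.$$

*Proof.* We may assume $\Gamma_0=0$. Take $B$ from Lemma 3, conditionally independent of $\Omega$ given $(X^m,Y^m)$. Since $B$ is independent of $Y^m$,

$$I(B;\Omega)\le I(B;\Omega\mid Y^m)\le I(X^m;\Omega\mid Y^m).$$

Fix $\epsilon\in(0,1)$. With probability tending to $1$, the function $u\mapsto B_{Vu}-\Gamma_{\lfloor u\rfloor}$ has oscillation at most $(1+\epsilon/2)w$ on $[0,m]$. It also vanishes at $0$. It then stays within $(1+\epsilon)w/2$ of one of $O(1/\epsilon)$ fixed multiples of $\epsilon w/2$.

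Rescale space by $(1+\epsilon)w$ and time by its square. Now $B$ is a Brownian motion on $[0,T]$, with $T=Vm/((1+\epsilon)w)^2$. Moreover, $\Omega$ determines a union $A(\Omega)$ of $O(1/\epsilon)$ unit tubes with $\mathbb P(B\in A(\Omega))\to1$.

Suppose that $I(B;\Omega)\le cT$ along a subsequence, with $0<c<c'<c_*$. Let $j$ be the log-density ratio of $(B,\Omega)$. Since $\mathbb Ej_+\le cT+1$, the event

$$G=\{B\in A(\Omega),\ j\le c'T\}$$

has probability at least $1-c/c'-o(1)$.

Put $\beta(b)=\mathbb P(G\mid B=b)$. By a change of measure, an independent copy $\Omega'$ of $\Omega$ satisfies $\mathbb P(b\in A(\Omega'))\ge e^{-c'T}\beta(b)$. So $\lceil e^{c'T}\rceil$ independent copies cover $b$ with probability at least $1-e^{-\beta(b)}\ge\beta(b)/2$.

Some fixed family of $O(e^{c'T}/\epsilon)$ unit tubes therefore contains $B$ with probability at least $\mathbb P(G)/2$. This contradicts Lemma 2(b). Letting $\epsilon\to0$ finishes the proof. ∎

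**Theorem 7** (Optimal redundancy). For every regular non-singular channel, as $\min(n,N)\to\infty$,

$$\Delta(n,N)=(1+o(1))\Big(\tfrac12\ln n+c_*\frac{Vn}{\ln^2N}\Big).$$

*Proof.* By Corollary 5, only the lower bound remains. Take a code with redundancy $\Delta<\infty$ and let $\Omega=(M,Z)$. Since $Z$ is independent of $X^n$ and $\Omega$ determines $Y^n$,

$$\Delta\ge H(M\mid Z)-nI\ge I(X^n;\Omega)-nI=I(X^n;\Omega\mid Y^n).\tag{8}$$

**The quantiser hidden in the code.** Define

$$\Gamma_t=-\sum_{i\le t}\ln\big(q(M_i)g(Y_i)\big),\qquad\Lambda_t=S_t-\Gamma_t=\sum_{i\le t}\ln\big(q(M_i)r(X_i,Y_i)\big).$$

Then $\Omega$ determines $\Gamma$, and $\mathbb E\Lambda_n=-\Delta$.

For $i\le j$, the quantity $e^{\Lambda_j-\Lambda_i}$ is one term of the sum of $\prod_tq(e_t)r(X_t,y(e_t))$ over all paths from layer $i$ to layer $j$. Given $Z$, the paths from any one state contribute at most $1$ to the expectation of this sum. Hence

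$$\mathbb E\,e^{\Lambda_j-\Lambda_i}\le N,\qquad\mathbb E\,e^{\Lambda_j}\le1,\qquad\mathbb E|\Lambda_n|\le\Delta+2.\tag{9}$$

By passing to subsequences, assume that $n/(L^2\ln n)\to\alpha\in[0,\infty]$. We may also assume that $\Delta=O(\ln n+n/L^2)$, since otherwise there is nothing to prove.

**Information about the endpoint, when $\alpha<\infty$.** Here $\Delta=O(\ln n)$. Let $n'=\lceil n/\ln n\rceil$, $m=n-n'$ and $R=\lfloor S_n-S_m\rfloor$. The chain rule, (8) and the independence of the pairs give

$$\Delta\ge I(X^m;\Omega\mid Y^m)+H(R\mid Y_{m+1}^n)-H(R\mid\Omega,X^m).$$

The integer $R$ differs from $\lfloor\Gamma_n-S_m\rfloor$ by at most $|\Lambda_n|+1$. An integer variable with mean absolute value $\mu$ has entropy at most $\ln(\mu+1)+2$. So $H(R\mid\Omega,X^m)=O(\ln\ln n)$ by (9).

Given $Y_{m+1}^n$, the last $n'$ increments of $S$ are independent. With probability tending to $1$, their conditional variances sum to at least $Vn'/2$, and their conditional third absolute moments sum to $O(n')$. By the Berry–Esseen theorem, each value of $R$ then has conditional probability $O(1/\sqrt{n'})$. Therefore

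$$\Delta\ge I(X^m;\Omega\mid Y^m)+(\tfrac12-o(1))\ln n.\tag{10}$$

This settles the case $\alpha=0$.

**Information about the trajectory, when $0<\alpha<\infty$.** Now $L$ is of order $\sqrt{n/\ln n}$. By (9), Markov's inequality and a union bound, with probability tending to $1$ we have $\Lambda_n\ge-\sqrt L$ and

$$\Lambda_n-L-2\ln n\le\Lambda_t\le2\ln n\qquad\text{for all }t.$$

So $\operatorname{osc}\Lambda\le L+2\sqrt L$ with probability tending to $1$. Lemma 6 bounds the first term of (10) below by $(c_*-o(1))Vn/L^2$, as required.

**Long codes, when $\alpha=\infty$.** Here $\Delta/n=O(L^{-2})$, and we must show that $\Delta/n\ge(c_*-o(1))V/L^2$.

Let $m=\lfloor L^{5/2}\rfloor$ and $k=\lceil L\rceil$. Concatenating copies of the code preserves $\Delta/n$, so assume that $km$ divides $n$. Divide time into windows of length $km$, and each window into $k$ blocks of length $m$.

In the window $[a,a+km]$, define

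$$U=\max_{a\le i\le j\le a+km}(\Lambda_j-\Lambda_i),\qquad\underline\Lambda_t=\min_{a\le i\le t}\Lambda_i.$$

By (9), $\mathbb Ee^U\le N(km+1)^2$. So $\mathbb EU=O(L)$, and $\mathbb P(U>L+L^{3/4})\to0$ uniformly over windows.

Let $\delta_b\ge0$ be the decrease of $\underline\Lambda$ during block $b$. Since $0\le\Lambda-\underline\Lambda\le U$, the oscillation of $\Lambda$ on that block is at most $U+\delta_b$. Within the window,

$$\sum_b\delta_b\le\Lambda_a-\Lambda_{a+km}+U.$$

Sum this over all windows. For a block $b$ chosen uniformly and independently of everything else, we get

$$\mathbb E\delta_b\le m\Delta/n+O(L)/k=O(\sqrt L).$$

So, with probability tending to $1$, the oscillation of $\Lambda$ on the random block is at most $L+2L^{3/4}$.

Write $(X_{[b]},Y_{[b]})$ for the symbols in block $b$. The input blocks are independent, so $\sum_bI(X_{[b]};\Omega)\le I(X^n;\Omega)$. Subtracting $mI$ from each term and using (8) gives, for the random block,

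$$I(X_{[b]};\Omega,b\mid Y_{[b]})\le m\Delta/n.$$

By Lemma 6, applied to $(\Omega,b)$, the left-hand side is at least $(c_*-o(1))Vm/L^2$. ∎

Theorem 7, with subadditivity in $n$ and monotonicity in $N$, gives the following.

**Corollary 8.** For a regular non-singular channel,

$$\lim_{N\to\infty}\ln^2N\,\lim_{n\to\infty}\frac{\Delta(n,N)}n=c_*V.$$

Moreover, $\Delta(n,N_n)/\ln n\to\frac12$ if and only if $\ln N_n\big/\sqrt{n/\ln n}\to\infty$.

## V. Singular Channels

For a singular channel the walk is identically zero, so there is nothing to quantise. The remaining difficulty is to keep at least one usable path alive. We do so with two *spare* states per layer, which can always be reached at a small extra cost.

Let $K=N-2$, $\epsilon=K^{-1/2}$ and $k_0=\lceil\sqrt K\rceil$. Layers $1,\dots,n$ each have $K$ ordinary states and two spare states. For now, layer $0$ has $k_0$ states. From every state, draw independent Poisson processes of edges to the next layer as follows.

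- To each ordinary state, labels have intensity $K^{-1}g(y)P_Y(dy)$, and an edge has weight $1/g(y)$.
- To each spare state, labels and marks $u>0$ have intensity $g(y)P_Y(dy)\,du$, and an edge has weight $e^{-u/\epsilon}/g(y)$.

Each final state $v$ receives an independent standard exponential $\tau_v$. Call an edge at time $t$ *live* if its label satisfies $r(x_t,y)>0$. The encoder maintains a set of *survivors*, starting with all of layer $0$.

1. An ordinary state survives if it receives a live edge from a survivor. It keeps one such edge, chosen uniformly.
2. A spare state always survives. It keeps the live edge from a survivor that has the smallest mark.
3. The encoder takes the final survivor with the smallest $\tau_v$ and traces the kept edges back.

By singularity, $g(y)\mathbf 1\{r(x,y)>0\}P_Y(dy)=P_{Y\mid X=x}(dy)$ for almost every $x$. So, given the endpoints and marks of the live edges, their labels are independent with laws $P_{Y\mid X=x_t}$. The choice among live edges ignores these labels, and hence the code is exact.

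### A. Rate Analysis for Singular Channels

**Theorem 9.** For every singular channel with $I<\infty$, every $n\ge1$ and every $N\ge3$,

$$\Delta(n,N)\le2+\frac{4n}{\sqrt{N-2}}.$$

*Proof.* **Coding weights.** Merge layer $0$ into one root and divide the weights of its edges by $k_0$. Multiply the weights of the edges entering the final state $v$ by $\epsilon^{-1}e^{-\tau_v/\epsilon}$. Then $\mathbb E\mathcal W\le(1+2\epsilon)^n$.

**Cost of the marks.** Let $k_t$ be the number of survivors in layer $t$, and let $a_t=1/k_t$. Given all survivor sets and kept marks, the tails of the kept edges are independent and uniform over the previous survivors. So the selected path visits a uniform survivor in each layer.

Given $k_{t-1}$, the two marks kept at time $t$ have mean $a_{t-1}$ and are independent of $k_t$. The expected mark paid at time $t$ is therefore $2\,\mathbb E[a_{t-1}a_t]$. Also, the winning $\tau_v$ has mean $\mathbb Ea_n$, and $\mathbb E\ln g(Y)=I$. Lemma 1 now gives

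$$\Delta(n,N)\le2n\epsilon+\ln(k_0\epsilon)+\frac1\epsilon\Big(\mathbb Ea_n+2\sum_{t=1}^n\mathbb E[a_{t-1}a_t]\Big).\tag{11}$$

**Number of survivors.** Given $k_{t-1}$, the variable $k_t-2$ is binomial with mean

$$\mu=K(1-e^{-k_{t-1}/K})\ge\frac1{a_{t-1}+\epsilon^2}.$$

Writing $a_t=\int_0^1z^{k_t-1}dz$, we obtain

$$\mathbb E[a_t\mid k_{t-1}]\le\int_0^1ze^{-\mu(1-z)}dz=\frac{\mu-1+e^{-\mu}}{\mu^2}\le\frac1{\mu+1}\le\frac{a_{t-1}+\epsilon^2}{1+a_{t-1}}.$$

Thus $\mathbb E[a_{t-1}a_t]\le\mathbb Ea_{t-1}-\mathbb Ea_t+\epsilon^2$, and the sum in (11) telescopes. With $z=k_0\epsilon\in[1,2]$,

$$\Delta(n,N)\le4n\epsilon+\ln z+2/z\le4n\epsilon+2.\qquad∎$$

In particular, $n^2+2$ states give redundancy at most $6$. The next theorem shows that order $n^2$ states are needed to guarantee constant redundancy for all singular channels.

### B. Optimality of the Exponent

**Theorem 10.** Fix $N\ge1$ and let $k=10^5N$. Let $X$ be a uniform $k$-element subset of $\{1,\dots,k^2\}$, and let $Y$ be a uniform element of $X$. This channel is singular, and $\Delta(n,N)\ge n/(13\sqrt N)$ for all $n$.

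*Proof.* Here $r(x,y)=k\,\mathbf 1\{y\in x\}$, so the channel is singular.

**Reduction to one step.** Take any code. Let $W_t(s)$ be the supremum of $\prod_{i\le t}q(e_i)r(X_i,y(e_i))$ over paths from the root to $s$, and let $W_t=\sum_sW_t(s)$. Then $W_t>0$ almost surely, and the redundancy is $-\mathbb E\Lambda_n\ge-\mathbb E\ln W_n$. So it suffices to show that

$$d=-\mathbb E\big[\ln(W_t/W_{t-1})\mid Z,X^{t-1}\big]\ge\frac1{13\sqrt N}.$$

Condition on $Z$ and $X^{t-1}$, and assume $d<\infty$. Let $v_y(s)$ be the supremum of $k\,q(e)W_{t-1}(s')/W_{t-1}$ over states $s'$ and edges $e$ from $s'$ to $s$ labelled $y$. Empty suprema are $0$. Then $\sum_{y,s}v_y(s)\le k$, and $W_t/W_{t-1}=\Phi(X_t)$, where

$$\Phi(x)=\sum_s\max_{y\in x}v_y(s)\ \le\ \Sigma(x)=\sum_{y\in x}\sum_sv_y(s),\qquad\mathbb E\Sigma\le1.$$

Since $\ln b\le b-1$, we have $\mathbb E\Phi\ge1-d$. Next, for $b>0$,

$$e^{-b}\le e^{-1}+(1-e^{-1})(b-1)-\ln b.$$

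Indeed, the right side minus the left is convex and has a double zero at $b=1$. Hence $\mathbb Ee^{-\Sigma}\le e^{-1}+d$.

**Making the elements independent.** Let $X'$ contain each $y$ independently with probability $1-e^{-1/k}$. Couple $X'$ and $X_t$ as initial segments of one random ordering. Their sizes differ by at most $2\sqrt k$ in expectation, and a uniform element contributes at most $1/k$ to $\Sigma$ on average. So replacing $X_t$ by $X'$ changes each of $\Phi$ and $\Sigma$ by at most $2/\sqrt k$ in expected absolute value.

Put $d'=d+2/\sqrt k$ and $\eta_s(u)=k^{-1}\#\{y:v_y(s)>u\}$. Then $\sum_s\int_0^\infty\eta_s\le1$, and

$$\sum_s\int_0^\infty(1-e^{-\eta_s(u)})\,du=\mathbb E\Phi(X')\ge1-d'.\tag{12}$$

By independence, convexity of the exponential, and subadditivity of $v\mapsto1-e^{-v}$,

$$-\ln\mathbb Ee^{-\Sigma(X')}\le\frac1k\sum_y\big(1-e^{-\sum_sv_y(s)}\big)\le\frac1k\sum_{y,s}\big(1-e^{-v_y(s)}\big).$$

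The left-hand side is at least $-\ln(e^{-1}+d')\ge1-ed'$. Therefore

$$\sum_s\int_0^\infty\eta_s(u)e^{-u}\,du\ge1-ed'.\tag{13}$$

**Combining the two constraints.** Let $\epsilon=N^{-1/2}$ and $\mu=\sum_s\int_0^\epsilon\eta_s(u)\,du$. If $\mu\le\frac12$, then (13) gives $ed'\ge\frac12(1-e^{-\epsilon})$, so $d'\ge\epsilon/12$.

If $\mu>\frac12$, apply Jensen's inequality to the part of (12) with $u\le\epsilon$. There are at most $N$ states, so

$$d'\ge\mu-\epsilon^{-1}(1-e^{-\mu\epsilon})\ge\mu^2\epsilon/3\ge\epsilon/12.$$

Finally, $2/\sqrt k\le\epsilon/156$, and so $d\ge\epsilon/13$. ∎

## VI. Conclusion

We determined, to leading order, the redundancy of finite-state relative entropy coding for all regular non-singular channels. We also found its worst-case order per symbol over singular channels.

Quantising the log-density ratio is unavoidable. Every efficient code contains such a quantiser, whose resolution along the trajectory is set by the decoder's memory. Singular channels have nothing to quantise, which makes their state complexity polynomial in the inverse redundancy.

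Several questions remain. The value of $c_*$ is not known. Theorem 10 uses a channel that depends on $N$, so the decay rate for a fixed singular channel is open. Finally, we have not bounded the running time of the encoders.

## Appendix A. The Brownian Embedding

We prove Lemma 3. Skorokhod's randomised embedding [19] realises any centred variable $\zeta$ with all moments as $B_\sigma$. Here $\sigma$ is the exit time from an independent random interval, $\mathbb E\sigma=\mathbb E\zeta^2$, and $\mathbb E\sigma^a\le C_a\mathbb E|\zeta|^{2a}$ for $a\ge1$.

Start with independent $Y^n$ and $B$. Given $Y^n$, successively embed the laws of $\xi$ given $Y=Y_t$, each of which is centred. This gives times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_n$. The triples

$$(Y_t,\ B_{\sigma_t}-B_{\sigma_{t-1}},\ \sigma_t-\sigma_{t-1})$$

are iid. Their first two entries have the law of $(Y,\xi)$, and the third has mean $V$ and all moments finite. Draw each $X_t$ from the conditional law of $X$ given $(Y,\xi)$. Then the pairs $(X_t,Y_t)$ are iid with law $P_{X,Y}$, and $S_t=B_{\sigma_t}$.

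By Rosenthal's and Doob's inequalities, $\max_t|\sigma_t-Vt|\le n^{3/5}$, except with probability $O(n^{-a})$ for every $a$.

By the reflection principle and a union bound, $B$ oscillates by at most $n^{1/3}$ on every subinterval of $[0,2Vn]$ of length $n^{3/5}+V$. The exceptional probability is $O(n\exp(-cn^{1/15}))$ for some $c>0$. For large $n$, these two events together imply $\mathcal E_n$. ∎

## Appendix B. The Constant Exceeds $\pi^2/2$

The argument uses the shifted-ball estimate of [20], whose short proof we include. Let $T$ be an integer and put $\eta=\frac12\mathbb E(|B_1|-2)_+^2>0$. Let $G$ be the set of continuous paths from $0$ with

$$\sum_{j=1}^T\big(|f(j)-f(j-1)|-2\big)_+^2\ge\eta T.$$

By the law of large numbers, $\mathbb P(B\in G)\to1$.

Take a unit tube $A$ that meets $G$. Keep only its constraints at the positive points of a dyadic grid. In standard Gaussian coordinates, they define a closed convex set $C$. This is a translate of the symmetric set $C_0$ given by the constraints $|f|\le\frac12$.

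The unit-time increments of two paths in $C$ differ by at most $2$. Hence the point $h\in C$ of least norm has $\|h\|^2\ge\eta T$. Also, $\langle h,z\rangle\ge0$ for $z\in C-h$. Writing $\mathsf P$ for the standard Gaussian measure, a shift and Anderson's inequality give

$$\mathsf P(C)\le e^{-\|h\|^2/2}\,\mathsf P(C-h)\le e^{-\eta T/2}\,\mathsf P(C_0).$$

Refine the grid and use the classical bound $\mathbb P(\sup_{[0,T]}|B|\le\frac12)\le\frac4\pi e^{-\pi^2T/2}$. This gives $\mathbb P(B\in A)\le\frac4\pi e^{-(\pi^2+\eta)T/2}$.

For any $c>c_*$, Lemma 2(a) and Markov's inequality give $e^{cT}$ unit tubes whose union has probability bounded away from $0$. Discarding those that miss $G$ loses probability $o(1)$. Hence $c_*\ge(\pi^2+\eta)/2>\pi^2/2$. ∎
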